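# A LOWER BOUND FROM EXPECTATION PROPAGATION FOR ONE-SIDED AND SYMMETRIC NORMAL AND STUDENT-t PROBABILITIES WITH M-MATRIX PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expectation propagation (EP) is a deterministic method for approximating normal probabilities. We prove that it has exactly one fixed point for every polytope with nonempty interior, and more generally for bounded log-concave factors. We then prove that the EP value is a lower bound on the probability of every shifted orthant and every origin-symmetric box, provided that the precision matrix has no positive off-diagonal entry. For normal orthants, this condition is also necessary if the bound is to hold at all thresholds. For symmetric boxes, the bound can fail without it in dimension three. Averaging over the scale variable gives a lower bound for the corresponding Student-t probabilities, with any degrees of freedom.

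## 1 INTRODUCTION

Write a multivariate Student-t vector with $\nu>0$ degrees of freedom as $\mathbf X=\mathbf Z/S$, where $\mathbf Z\sim\mathsf N(\mathbf 0,I_d)$ and $\nu S^2\sim\chi^2_\nu$ are independent. The normal case is $\nu=\infty$, $S=1$. We study
$$\ell_\nu=\mathbb P(\mathbf l\le C\mathbf X\le\mathbf u).\tag{1}$$
When $C$ is square and invertible, put $\Sigma=CC^\top$ and $Q=\Sigma^{-1}$. The one-sided case $\mathbf u=\infty$ and the symmetric case $\mathbf l=-\mathbf u$ give the levels of one-sided and two-sided simultaneous tests (Genz and Bretz 2009).

Botev and L'Ecuyer (2015) estimate (1), for $\nu\ge1$, by minimax exponential tilting. Their likelihood ratio has a computable maximum $e^{\psi^*}$. Any lower bound $\ell_{\rm L}\le\ell_\nu$ therefore certifies an acceptance probability of at least $\ell_{\rm L}e^{-\psi^*}$ for their sampler, and a relative variance of at most $e^{\psi^*}/\ell_{\rm L}-1$ per replication. Such a certificate concerns the problem actually being solved, whereas the tail efficiency theorems of Botev (2017) and Botev and Chen (2022) are asymptotic.

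The weak point is the lower bound. The bounds of Botev and L'Ecuyer (2015) and Botev (2017) apply Jensen's inequality to a density with independent coordinates, and they deteriorate under strong positive correlation. Expectation propagation (Minka 2001) takes all correlations into account. It is often very accurate for normal rectangles (Cunningham, Hennig, and Lacoste-Julien 2011) and has recently been applied to Student-t probabilities (arXiv:2612.31536). However, it is not derived from an inequality. Numerical work on Gaussian processes has long raised the question of whether the EP value is nevertheless a lower bound; see Kuss and Rasmussen (2005) and Opper, Paquet, and Winther (2013).

We determine exactly which covariance matrices make the answer positive for all normal orthants. Our results are as follows.

1. EP with bounded log-concave factors has exactly one fixed point, which is the global maximizer of the EP objective. No assumption on the correlations is needed.
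2. If $Q$ is an M-matrix, meaning here that $Q_{ij}\le0$ for $i\ne j$, then the EP value is a lower bound in the one-sided and symmetric cases, for every $d$ and $\nu$. For $\nu=\infty$ it is at least as large as the Jensen bound and the product bounds of Slepian (1962) and Šidák (1967).
3. If $Q$ is not an M-matrix, then EP overestimates some normal orthant probability.

The closest earlier theorem known to us is that of Ruozzi (2012), who showed that a different quantity, the Bethe approximation, is a lower bound for binary log-supermodular models. For Gaussian EP, Opper, Paquet, and Winther (2013) give a perturbative expansion of the error, and Dehaene and Barthelmé (2018) analyze fixed points in a large-data limit. We know of no earlier proof of the lower bound or of global uniqueness.

To prove the bound, we impose the constraints gradually while controlling the mean and variance of each coordinate. A third-order correlation inequality shows that the dependent model pays no more at any stage than its one-dimensional approximations do.

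Section 2 recalls EP, Section 3 states the results, and Section 4 gives examples. The longer proofs are in the appendices.

## 2 AN APPROXIMATION OF $\ell$ BY EXPECTATION PROPAGATION

Let $C$ have nonzero rows $\mathbf c_1^\top,\dots,\mathbf c_n^\top$, with $n$ arbitrary, and let $f_i:\mathbb R\to[0,1]$ be log-concave. Assume that
$$\ell_\infty=\mathbb E\prod_{i=1}^n f_i(\mathbf c_i^\top\mathbf Z)>0.$$
Problem (1) corresponds to $f_i=\mathbb I_{[l_i,u_i]}$. We write $\phi$ for the density of $\mathbf Z$, $H$ for differential entropy, and $D(\cdot\|\cdot)$ for relative entropy. For a normal density $g$ on $\mathbb R^d$, let $g_i$ be the induced density of $\mathbf c_i^\top\mathbf z$.

EP replaces each $f_i$ by a function $a_i$ whose logarithm is a polynomial of degree at most two. Define
$$g(\mathbf z)=\frac{\phi(\mathbf z)\prod_i a_i(\mathbf c_i^\top\mathbf z)}{N_0},\qquad p_i\propto\frac{g_i}{a_i},\qquad q_i=\frac{f_i\,g_i}{a_iN_i},\tag{2}$$
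where $N_0,\dots,N_n$ are normalizing constants. We require $g$ and the *cavity densities* $p_i$ to be proper normal densities. The $a_i$ form a **fixed point** if $q_i$ and $g_i$ have the same mean and variance for every $i$. The **EP value** is then $N_0N_1\cdots N_n$. Constant multiples of an $a_i$ are identified, since they give the same densities and the same value.

Call $(g,q)$ **admissible** if $g$ is any nondegenerate normal density and each $q_i$ is any density with the same mean and variance as $g_i$. Put
$$G(g,q)=-D(g\|\phi)+\sum_i\big[\mathbb E_{q_i}\ln f_i-D(q_i\|g_i)\big].\tag{3}$$
Up to sign, this is the usual EP free energy; see Opper and Winther (2005).

Suppose that $(g,q)$ comes from a fixed point and that $(g',q')$ is admissible. Substitute (2) into (3), and use the fact that quadratic polynomials have equal expectations under $q_i'$ and $g_i'$. This gives
$$G(g',q')=\ln(N_0\cdots N_n)-D(g'\|g)-\sum_i\big[D(q_i'\|q_i)-D(g_i'\|g_i)\big].\tag{4}$$
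In particular, the EP value equals $e^{G(g,q)}$.

Now let $C$ be invertible and $f_i=\mathbb I_{[l_i,u_i]}$. In the coordinates $\mathbf y=C\mathbf z$, an admissible pair with $G>-\infty$ is specified by a positive definite correlation matrix $\Omega$ and densities $q_i$ on $[l_i,u_i]$ with finite entropies, means $m_i$ and variances $v_i$. Then
$$G=\sum_iH(q_i)+\tfrac12\ln\det\Omega-\tfrac12\ln\det(2\pi\Sigma)-\tfrac12M,\qquad M=\sum_{i,j}Q_{ij}\big(m_im_j+\sqrt{v_iv_j}\,\Omega_{ij}\big).\tag{5}$$
For $\Omega=I_d$, this is the logarithm of the Jensen bound in Lemma 4.1 of Botev (2017). For other $\Omega$, Jensen's inequality does not apply, since there need not even be a distribution with marginals $q_i$ and correlation matrix $\Omega$.

## 3 BOUNDING $\ell$ BY EXPECTATION PROPAGATION

### 3.1 The Fixed Point

The following theorem, proved in Appendix A, shows that the EP value is well defined.

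**Theorem 3.1 (Unique Fixed Point).** *Let $C$ have nonzero rows, let $f_1,\dots,f_n:\mathbb R\to[0,1]$ be log-concave, and suppose that $\ell_\infty>0$. Then EP has exactly one fixed point in the sense of Section 2. Its value $\tilde\ell_\infty$ satisfies*
$$\ln\tilde\ell_\infty=\max\{G(g,q):(g,q)\text{ admissible}\}.$$

Besides polytopes, this covers probit and logistic regression with a normal prior.

Conditioning on $S$ gives $\ell_\nu=\mathbb E\,\ell_\infty(S\mathbf l,S\mathbf u)$. We therefore define the Student-t EP value by the one-dimensional integral
$$\tilde\ell_\nu=\mathbb E\,\tilde\ell_\infty(S\mathbf l,S\mathbf u).$$
Dilating an admissible pair by $s>0$ adds $d\ln s$ to (5) and replaces $M$ by $s^2M$. Thus $s\mapsto\tilde\ell_\infty(s\mathbf l,s\mathbf u)$ is a supremum of continuous functions, so it is lower semicontinuous and measurable.

### 3.2 The Lower Bound

Our main result is proved in Appendix B.

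**Theorem 3.2 (Lower Bound).** *Let $C$ be invertible and $0<\nu\le\infty$. Assume one of the following.*

*(A) $\mathbf l\in\mathbb R^d$, $\mathbf u=\infty$, and $Q_{ij}\le0$ for all $i\ne j$.*

*(B) $\mathbf l=-\mathbf u$ with $\mathbf u\in(0,\infty)^d$, and there are signs $\sigma_i=\pm1$ with $\sigma_i\sigma_jQ_{ij}\le0$ for all $i\neq j$.*

*Then*
$$\tilde\ell_\nu\le\ell_\nu\le\kappa^d\,\tilde\ell_\nu,\tag{6}$$
*where $\kappa=\sqrt{2\pi/e}<1.53$ in case (A) and $\kappa=\sqrt{\pi e/6}<1.20$ in case (B). Moreover, $\tilde\ell_\infty$ is at least every Jensen bound obtained from (5) with $\Omega=I_d$, and*
$$\tilde\ell_\infty\ge\prod_i\mathbb P(l_i\le\mathbf c_i^\top\mathbf Z\le u_i).\tag{7}$$

One need not solve the fixed-point equations or integrate over $S$ to obtain a valid bound.

**Corollary 3.3 (Closed Form).** *Assume (A) or (B), and let $\nu<\infty$. For any densities $q_i$ on $[l_i,u_i]$ with finite variance and entropy, and any positive definite correlation matrix $\Omega$,*
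$$\ell_\nu\ge\frac{\Gamma((\nu+d)/2)}{(\pi\nu)^{d/2}\,\Gamma(\nu/2)}\sqrt{\frac{\det\Omega}{\det\Sigma}}\;e^{\sum_iH(q_i)}\Big(1+\frac M\nu\Big)^{-(\nu+d)/2},\tag{8}$$
*with $M$ as in (5).*

*Proof.* Apply Theorem 3.1 to the pair dilated by $S$, take expectations, and use (6) together with
$$\mathbb E\,S^de^{-S^2M/2}=\Big(\frac2\nu\Big)^{d/2}\frac{\Gamma((\nu+d)/2)}{\Gamma(\nu/2)}\Big(1+\frac M\nu\Big)^{-(\nu+d)/2}.\qquad\square$$

This resembles the lower bound of Botev and L'Ecuyer (2015), but the correlation matrix is now free. Their bound uses a Rényi entropy in place of $H$, and we do not claim that (8) always exceeds it.

### 3.3 Necessity of the Sign Condition

Consider the thresholds $\mathbf l=\gamma\Sigma\boldsymbol\theta$ that appear in the tail conjecture of Botev and L'Ecuyer (2015). The cubic term below is the one suggested by the expansion of Opper, Paquet, and Winther (2013). The proof is in Appendix C.

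**Theorem 3.4 (Converse).** *Fix a positive definite $\Sigma$ and $\boldsymbol\theta\in(0,\infty)^d$. For $\mathbf l=\gamma\Sigma\boldsymbol\theta$, $\mathbf u=\infty$ and $\gamma\to\infty$,*
$$\ln\frac{\ell_\infty}{\tilde\ell_\infty}\le-\frac{2}{3\gamma^6}\sum_{i<j}\Big(\frac{Q_{ij}}{\theta_i\theta_j}\Big)^3+O(\gamma^{-8}).\tag{9}$$
*Consequently, $\tilde\ell_\infty\le\ell_\infty$ holds for all $\mathbf l\in\mathbb R^d$, with $\mathbf u=\infty$, if and only if $Q_{ij}\le0$ for all $i\ne j$. If some off-diagonal $Q_{ij}$ is positive, there is also an $\mathbf l$ for which $\tilde\ell_\nu>\ell_\nu$ for all sufficiently large $\nu$.*

In case (A), inequalities (6) and (9) show that the normal lower bound has relative error $O(\gamma^{-6})$ in this regime.

## 4 EXAMPLES

**Example 4.1 (Negative Correlation).** Let $Q=\frac12I_d+\frac12\mathbf 1\mathbf 1^\top$ with $d\ge2$, the first test matrix of Botev and L'Ecuyer (2015). Taking $\boldsymbol\theta=\mathbf 1$ in (9) gives
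$$\ln(\tilde\ell_\infty/\ell_\infty)\ge\frac{d(d-1)}{24\gamma^6}+O(\gamma^{-8}).$$
Thus EP overestimates these tail probabilities.

**Example 4.2 (Positive Correlation).** Let $\Sigma=(1-\rho)I_d+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$, so that $Q$ is an M-matrix. By (3), $G\le-D(g\|\phi)$. Maximizing the right side subject to $\Omega=I_d$ shows that the normal Jensen bound never exceeds
$$\Big(\frac{\det Q}{\prod_iQ_{ii}}\Big)^{1/2}=\Big(\frac{1-db}{(1-b)^d}\Big)^{1/2},\qquad b=\frac{\rho}{1+(d-1)\rho}.$$
For $\rho=0.95$ and $d=150$, this is below $0.031$, however large the region. By (7), the EP bound tends to one as an orthant or a symmetric box grows to $\mathbb R^d$. For $d=2$, $\mathbf l=\mathbf 0$, $\mathbf u=\infty$ and $\rho\uparrow1$, the Jensen bound tends to zero while $\ell_\infty\to1/2$. The EP bound stays within a factor $2\pi/e$ of $\ell_\infty$.

**Example 4.3 (A Symmetric Box Without the Sign Condition).** Take the box $[-1,1]^3$ and $Q=N\mathbf 1\mathbf 1^\top+N^{-1}I_3$. Let each $q_i$ be the standard normal density truncated to $[-1,1]$. Its variance is $v\approx0.291125$ and its entropy is $H\approx0.682786$. Let $\Omega$ be the equicorrelation matrix with eigenvalue $1/(3Nv)$ on $\mathbf 1$. As $N\to\infty$, its other two eigenvalues tend to $3/2$, and $M\to1$.

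Multiply $\ell_\infty$ and $e^G$ by $\sqrt{N\det(2\pi\Sigma)/(2\pi)}$. The first product tends to the area of the hexagon $\{|y_1|,|y_2|,|y_1+y_2|\le1\}$, which is $3$. By (5), the second tends to
$$\frac{3e^{3H}}{2\sqrt{6\pi ev}}\approx3.012.$$
Hence $\tilde\ell_\infty>\ell_\infty$ for large $N$. No such example exists for $d\le2$, where the signs in (B) can always be found.

## 5 CONCLUDING REMARKS

Under (A) or (B), EP supplies a rigorous lower bound, and hence a finite-sample certificate for minimax tilting. For normal orthants, the matrix condition in (A) is best possible.

Two questions are left open. First, Theorem 3.1 does not show that the usual EP iteration converges, although any admissible pair gives a valid bound under (A) or (B). Second, we have not treated rectangles such as $[1,2]^d$. The M-matrix condition alone cannot suffice for all rectangles: when $d=2$, reflecting one coordinate turns the counterexamples of Theorem 3.4 into counterexamples with positive correlation.

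## APPENDIX A: PROOF OF THEOREM 3.1

Let $\zeta(x)=x-1-\ln x$, which is convex and nonnegative. The next lemma combines the transport calculation of Talagrand (1996) and Cordero-Erausquin (2002) with a standard bound on the Stein kernel.

**Lemma A.1.** *Let $f:\mathbb R\to[0,1]$ be log-concave. Let $q\propto fp$ and $q'\propto fp'$ be densities, where $p,p'$ are normal and $p$ has variance $1/\tau$. Denote the means and variances of $q,q'$ by $m,v$ and $m',v'$. Then $\tau v\le1$ and*
$$D(q'\|q)\ge\tau v\,D\big(\mathsf N(m',v')\,\|\,\mathsf N(m,v)\big).$$

*Proof.* Let $(\alpha,\beta)$ be the interior of the support of $f$. There $q=e^{-U}$, with $U(y)-\tau y^2/2$ convex. We use a dot for the right derivative. Define
$$k(y)=\frac1{q(y)}\int_y^\beta(x-m)q(x)\,dx=\frac1{q(y)}\int_\alpha^y(m-x)q(x)\,dx>0.$$
If $\dot U(y)\ge\tau(y-m)$, then $\dot U(x)\ge\tau(x-m)$ for $x\ge y$, and the first formula gives $k(y)\le1/\tau$. Otherwise $\dot U(x)\le\tau(x-m)$ for $x\le y$, and the second formula gives the same bound.

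Let $Y\sim q$. For increasing $C^1$ functions $T\in L^2(q)$, Tonelli's theorem gives $\operatorname{Cov}(Y,T(Y))=\mathbb E\,k(Y)\dot T(Y)$. In particular, $v=\mathbb E\,k(Y)\le1/\tau$.

Now let $T$ be the increasing $C^1$ bijection of $(\alpha,\beta)$ that carries $q$ to $q'$. Then
$$\ln\frac{q'(T)}{q(T)}=U(T)-U(y)-\ln\dot T\ge\dot U(y)(T-y)+\frac\tau2(T-y)^2-\ln\dot T.$$
Integrate against $q$ over a compact subinterval, and integrate the first term by parts. The boundary term $(T-y)q$ tends to zero at a finite endpoint, because $q$ is bounded. At an infinite endpoint it tends to zero along a sequence, because it is integrable. Therefore
$$D(q'\|q)\ge\frac\tau2\,\mathbb E(T-Y)^2+\mathbb E\,\zeta(\dot T).$$

Put $\omega=\operatorname{Cov}(Y,T)/v$, so that $0<\omega\le\sqrt{v'/v}$. We have
$$\mathbb E(T-Y)^2=(m'-m)^2+v'+v-2\omega v.$$
Jensen's inequality for the probability density $kq/v$ gives
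$$\mathbb E\,\zeta(\dot T)\ge\tau\,\mathbb E\,k\,\zeta(\dot T)\ge\tau v\,\zeta(\omega).$$
Combining these,
$$D(q'\|q)\ge\frac\tau2\big[(m'-m)^2+v'-v-2v\ln\omega\big]\ge\frac{\tau v}2\Big[\frac{(m'-m)^2}v+\zeta\Big(\frac{v'}v\Big)\Big].\qquad\square$$

**A maximizing fixed point exists.** Let $I_i$ be the interior of the support of $f_i$. For $m\in I_i$ and $v>0$, set
$$\bar H_i(m,v)=\min_{h\in\mathbb R,\ \tau\ge0}\ \ln\int f_i(y)\exp\Big\{h(y-m)-\frac\tau2\big[(y-m)^2-v\big]\Big\}dy.$$
The objective is lower semicontinuous, and strictly convex where finite. Its level sets are bounded, because for $(h,\tau)\ne0$ the exponent is positive on an open subset of $I_i$. So the minimizer exists and is unique.

The corresponding density $q$ is log-concave and therefore has exponential moments near the origin. The optimality conditions show that it has mean $m$ and variance at most $v$, with equality if $\tau>0$. By the Gibbs variational inequality, $\bar H_i(m,v)$ is the maximum of $H(q)+\mathbb E_q\ln f_i$ over densities with mean $m$ and variance at most $v$.

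In the variables $(m,m^2+v)$, the function $-\bar H_i$ is a Legendre transform with a unique optimizer. It is thus differentiable (Rockafellar 1970, Theorems 23.5 and 25.1), with $\partial_m\bar H_i=-h$ and $\partial_v\bar H_i=\tau/2$. Define
$$\Delta_i(m,v)=\tfrac12\ln(2\pi ev)-\bar H_i(m,v)\ge0.$$
By Lemma A.1, $2\partial_v\Delta_i=1/v-\tau\ge0$.

For $g=\mathsf N(\mathbf b,V)$, put $m_i=\mathbf c_i^\top\mathbf b$ and $v_i=\mathbf c_i^\top V\mathbf c_i$. Consider
$$\bar G(g)=-D(g\|\phi)-\sum_i\Delta_i(m_i,v_i)$$
on the open set where $V\succ0$ and all $m_i\in I_i$. This set is nonempty because $\ell_\infty>0$. Every admissible pair with $G>-\infty$ has $g$ in this set and satisfies $G(g,q)\le\bar G(g)$.

The sublevel sets of $D(g\|\phi)$ are compact. Also $\bar H_i(m,v)\le1+\ln|m-y_0|$ for each finite endpoint $y_0$ of $I_i$. Hence $\bar G$ attains its maximum. At a maximizer, with $\lambda_i=1/v_i-\tau_i\ge0$,
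$$V^{-1}=I_d+\sum_i\lambda_i\mathbf c_i\mathbf c_i^\top,\qquad\mathbf b=-\sum_ih_i\mathbf c_i.\tag{10}$$
Since $V^{-1}-\lambda_i\mathbf c_i\mathbf c_i^\top\succ0$, we have $\lambda_iv_i<1$, that is, $\tau_i>0$. The optimal $q_i$ therefore has variance exactly $v_i$. By (10), the functions
$$a_i(y)=\exp\{-h_i(y-m_i)-\lambda_i(y-m_i)^2/2\}$$
produce $g$ and these $q_i$ in (2). This is a fixed point, and
$$G(g,q)=\max\bar G=\max G.\tag{11}$$

**The fixed point is unique.** Let $(g,q)$ and $(g',q')$ come from any two fixed points. For the first, let $V$ be the covariance of $g$, let $v_i$ be the variance of $g_i$, and let $1/\tau_i$ be the variance of $p_i$. Put $\lambda_i=1/v_i-\tau_i$. The first equation of (10) holds by (2). Lemma A.1 gives $\lambda_i\ge0$ and, together with (4),
$$G(g',q')-G(g,q)\le-D(g'\|g)+\sum_i\lambda_iv_iD(g_i'\|g_i).\tag{12}$$

We bound the right side by the Gaussian case of the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin 2009), whose proof is short. Use coordinates in which $g$ is standard normal and $g'=\mathsf N(\boldsymbol\delta,W)$. The unit vectors $\mathbf e_i=V^{1/2}\mathbf c_i/\sqrt{v_i}$ satisfy $\sum_i\lambda_iv_i\mathbf e_i\mathbf e_i^\top=I_d-V$. With $A=\boldsymbol\delta\boldsymbol\delta^\top+\zeta(W)\succeq0$, convexity of $\zeta$ gives
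$$2D(g'\|g)=\operatorname{tr}A,\qquad2D(g_i'\|g_i)=(\mathbf e_i^\top\boldsymbol\delta)^2+\zeta(\mathbf e_i^\top W\mathbf e_i)\le\mathbf e_i^\top A\mathbf e_i.$$
The right side of (12) is thus at most $-\frac12\operatorname{tr}(VA)$, which is negative unless $g'=g$.

Exchanging the two fixed points shows that $g'=g$ and that their values agree. Then (4) gives $q_i'=q_i$, and hence $a_i'\propto a_i$. $\square$

## APPENDIX B: PROOF OF THEOREM 3.2

Conditions (A) and (B) are preserved by dilation, so it suffices to treat $\nu=\infty$. In case (B), change the signs of coordinates so that $Q_{ij}\le0$ for $i\ne j$. We work in the coordinates $\mathbf y=C\mathbf z$ and write $\phi_\Sigma$ for the $\mathsf N(\mathbf 0,\Sigma)$ density. Put
$$w_i(y)=\tfrac12\operatorname{dist}(y,[l_i,u_i])^2.$$

### B.1 Two Lemmas

The first lemma is a sign-change criterion in the manner of Karlin and Novikoff (1963).

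**Lemma B.1.** *Let $\pi,\varrho$ be densities on $\mathbb R$ with finite second moments.*

*(a) Suppose that the means agree, that $\operatorname{Var}_\pi\le\operatorname{Var}_\varrho$, and that $\pi-\varrho$ does not take the signs $+,-,+,-$ at four increasing points. Then $\mathbb E_\pi(t-Y)_+^2\le\mathbb E_\varrho(t-Y)_+^2$ for all $t$.*

*(b) Suppose that $\mathbb E_\pi Y\le\mathbb E_\varrho Y$, and that $\pi-\varrho$ does not take the signs $+,-,+$ at three increasing points. Then $\mathbb E_\pi(Y-t)_+\le\mathbb E_\varrho(Y-t)_+$ for all $t$. If the means agree, then $\operatorname{Var}_\pi\le\operatorname{Var}_\varrho$.*

*Proof.* (a) Let $L(t)=\frac12\int(t-y)_+^2(\pi-\varrho)\,dy$. Then $L(-\infty)=0$, $L(\infty)\le0$, and $L',L''$ vanish at $\pm\infty$. If $L$ is positive somewhere, then $L'$ takes the signs $+,-$ in that order. Hence $L''$ takes the signs $+,-,+$, and $L'''=\pi-\varrho$ takes the signs $+,-,+,-$. This is excluded.

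(b) Let $L(t)=\int(y-t)_+(\pi-\varrho)\,dy$. Then $L(-\infty)\le0$, $L(\infty)=0$, and $L'(\pm\infty)=0$. A positive value of $L$ would force the signs $+,-,+$ for $L''=\pi-\varrho$. If the means agree, then $\operatorname{Var}_\pi-\operatorname{Var}_\varrho=2\int L\le0$. $\square$

We also use the Griffiths–Hurst–Sherman (GHS) inequality in the following form, due to Ellis, Monroe, and Newman (1976). Suppose that each $U_j$ is even and $C^1$, grows faster than quadratically, and has a derivative that is convex on $[0,\infty)$. If $J_{jk}\ge0$, then all third partial derivatives of
$$\mathbf h\mapsto\ln\int\exp\Big\{\sum_{j<k}J_{jk}x_jx_k+\mathbf h^\top\mathbf x-\sum_jU_j(x_j)\Big\}d\mathbf x$$
are nonpositive for $\mathbf h\ge\mathbf 0$. Case (A) needs a one-sided analogue, which we prove by the familiar device of propagating an inequality along Langevin dynamics.

**Lemma B.2.** *Let $s\ge0$, $\lambda_j\ge0$, $h_j\in\mathbb R$, and*
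$$\pi(\mathbf y)\propto\phi_\Sigma(\mathbf y)\exp\sum_j\big\{h_jy_j-\lambda_jy_j^2/2-sw_j(y_j)\big\}.$$
*The $i$-th marginal density of $\pi$ has the form $\exp\{-sw_i(t)+K(t)\}$ with $K$ smooth. In case (A), $K'$ is convex. In case (B) with $\mathbf h=\mathbf 0$, $K$ is even and $x\mapsto K(\sqrt x)$ is concave.*

*Proof.* Delete the $i$-th row and column of $Q+\operatorname{diag}(\boldsymbol\lambda)$ to obtain $P$. This matrix is positive definite and has nonpositive off-diagonal entries. Put $\mathbf J=(-Q_{ij})_{j\ne i}\ge\mathbf 0$, and omit coordinate $i$ from the other vectors. Up to a polynomial of degree two, which is even in case (B), $K$ equals
$$K_0(t)=\ln\int\exp\Big\{-\tfrac12\mathbf x^\top P\mathbf x+(\mathbf h+t\mathbf J)^\top\mathbf x-s\sum_{j\ne i}w_j(x_j)\Big\}d\mathbf x.$$
It suffices to prove the claims for $K_0$.

*Case (A).* Let $\mu_t$ be the probability measure proportional to this integrand. The Euler scheme for its Langevin diffusion, started at zero, is
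$$\mathbf x^{k+1}=\mathbf x^k+\delta\big[-P\mathbf x^k+s(\mathbf l-\mathbf x^k)_++\mathbf h+t\mathbf J\big]+\sqrt{2\delta}\,\boldsymbol\xi^k,$$
where the $\boldsymbol\xi^k$ are independent standard normal vectors. Suppose that $\delta(P_{jj}+s)\le1$ for all $j$. Then every coordinate of the right side is nondecreasing in each coordinate of $\mathbf x^k$, and jointly convex in $(\mathbf x^k,t)$. By induction, $x_j^k$ is convex in $t$ for every realization of the noise.

The drift is Lipschitz, so the scheme converges in $L^2$ to the diffusion on bounded time intervals as $\delta\downarrow0$. The potential is strongly convex, so synchronous coupling with a stationary copy shows that the mean of the diffusion converges to that of $\mu_t$. Hence $t\mapsto\mathbb E_{\mu_t}x_j$ is convex. Since $\mathbf J\ge\mathbf 0$, so is $K_0'(t)=\mathbf J^\top\mathbb E_{\mu_t}\mathbf x$.

*Case (B).* Apply the GHS inequality with $U_j(x)=P_{jj}x^2/2+sw_j(x)+\varepsilon x^4$ and let $\varepsilon\downarrow0$. It follows that $K_0'$ is concave on $[0,\infty)$. Since $K_0$ is even, $K_0'(0)=0$, so $K_0'(t)/t$ is nonincreasing on $(0,\infty)$. This says that $K_0(\sqrt x)$ is concave. $\square$

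### B.2 The Inequality $\tilde\ell_\infty\le\ell_\infty$

Let $g,p_i,q_i$ come from the fixed point, and let $m_i,v_i$ be the common mean and variance of $g_i$ and $q_i$. In case (B), uniqueness implies that all these densities are even. Put
$$r_i(y)=h_i(y-m_i)-\frac{\lambda_i}2\big[(y-m_i)^2-v_i\big].$$
For $s\ge0$, define
$$F(s)=\min_{\mathbf h,\ \boldsymbol\lambda\ge\mathbf 0}\ln\int\phi_\Sigma(\mathbf y)\,e^{\sum_i[r_i(y_i)-sw_i(y_i)]}d\mathbf y,\qquad F_i(s)=\min_{h_i,\ \lambda_i\ge0}\ln\int p_i(y)\,e^{r_i(y)-sw_i(y)}dy.$$

**Step 1: the minimizers.** If $(\mathbf h,\boldsymbol\lambda)\ne\mathbf 0$, then $\sum_ir_i$ is a nonzero polynomial with mean zero under $g$, so it is positive on an open set. The convex objective defining $F$ therefore tends to infinity along every feasible ray, and the minimum is attained. The same holds for $F_i$.

Let $\pi^s$ and $\varrho_i^s$ be the normalized integrands at the respective minimizers. The optimality conditions show that both the marginal $\pi_i^s$ and $\varrho_i^s$ have mean $m_i$ and variance at most $v_i$. In case (B), the objectives are even and strictly convex in the linear multipliers, so these multipliers vanish.

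The variance of $\varrho_i^s$ is exactly $v_i$. If its multiplier $\lambda_i$ is positive, this is complementary slackness. If $\lambda_i=0$, then $q_i/\varrho_i^s\propto\mathbb I_{[l_i,u_i]}(y)e^{-h_iy}$ is log-concave, so $\{q_i>\varrho_i^s\}$ is an interval. Lemma B.1(b) then gives $v_i\le\operatorname{Var}_{\varrho_i^s}$.

**Step 2: comparison of derivatives.** The function $F$ is convex, being a partial minimum of a jointly convex function. Freezing the multipliers at their optimal values for a given $s$ yields a smooth majorant that touches $F$ at $s$. Thus $F$ is differentiable for $s>0$. The same applies to $F_i$, and
$$F'(s)=-\sum_i\mathbb E_{\pi_i^s}w_i,\qquad F_i'(s)=-\mathbb E_{\varrho_i^s}w_i.$$
The penalty cancels in the ratio of the two one-dimensional densities. So $k=\ln(\pi_i^s/\varrho_i^s)$ differs from the function $K$ of Lemma B.2 by a polynomial of degree at most two, which is even in case (B).

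In case (A), $k'$ is convex, so all third divided differences of $k$ are nonnegative. Signs $+,-,+,-$ at four increasing points would give a negative third divided difference. Lemma B.1(a) therefore applies, and at $t=l_i$ it gives $\mathbb E_{\pi_i^s}w_i\le\mathbb E_{\varrho_i^s}w_i$.

In case (B), consider the two laws of $Y^2$. Their log-likelihood ratio $k(\sqrt x)$ is concave, and their means are ordered by Step 1. Hence Lemma B.1(b) applies to them. The function $w_i(\sqrt x)$ vanishes near zero and has the nondecreasing derivative $\frac12(1-u_i/\sqrt x)_+$. It is therefore a positive mixture of the functions $(x-t)_+$, and again $\mathbb E_{\pi_i^s}w_i\le\mathbb E_{\varrho_i^s}w_i$.

In both cases,
$$F'(s)\ge\sum_iF_i'(s),\qquad s>0.\tag{13}$$

**Step 3: the endpoints.** The functions $F$ and $F_i$ are nonincreasing. Choosing zero multipliers and letting $s\to\infty$ gives $F(\infty)\le\ln\ell_\infty$.

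Each $r_i$ has mean zero under $g_i$ and under $q_i$, and $w_i$ vanishes on the support of $q_i$. The Gibbs variational inequality thus gives
$$F(s)\ge-D(g\|\phi_\Sigma)-s\sum_i\mathbb E_{g_i}w_i,\qquad F_i(s)\ge-D(q_i\|p_i).$$
The density $\varrho_i^0$ is normal with mean $m_i$ and variance $v_i$, so it equals $g_i$. Hence $F_i(0+)\le F_i(0)=-D(g_i\|p_i)$. Since $\ln(g_i/p_i)$ is quadratic,
$$F_i(\infty)-F_i(0+)\ge D(g_i\|p_i)-D(q_i\|p_i)=-D(q_i\|g_i).$$
Integrating (13) over $(0,\infty)$, we obtain
$$\ln\ell_\infty\ge F(0+)+\sum_i\big[F_i(\infty)-F_i(0+)\big]\ge-D(g\|\phi_\Sigma)-\sum_iD(q_i\|g_i)=\ln\tilde\ell_\infty.$$

### B.3 The Remaining Inequalities

**The upper bound in (6).** Let $\pi$ be $\phi_\Sigma$ conditioned on $[\mathbf l,\mathbf u]$. Let $g$ now be the normal density with the same mean and covariance, and denote its marginal moments by $m_i,v_i$. Then
$$\ln\ell_\infty=-D(\pi\|\phi_\Sigma)\le-D(g\|\phi_\Sigma).$$
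The marginals of $\pi$ are log-concave.

In case (A), we have $\sqrt{v_i}\le m_i-l_i$. This follows from Lemma B.1(b), by comparison with the exponential law on $[l_i,\infty)$ with mean $m_i$. The shifted exponential density $q_i$ with mean $m_i$ and variance $v_i$ is thus supported in $[l_i,\infty)$.

In case (B), the marginals are even and unimodal, so $v_i\le u_i^2/3$. The centered uniform density $q_i$ with variance $v_i$ is thus supported in $[-u_i,u_i]$.

In each case $D(q_i\|g_i)=\ln\kappa$. Therefore $\ln\tilde\ell_\infty\ge G(g,q)\ge\ln\ell_\infty-d\ln\kappa$.

**The comparisons.** The comparison with the Jensen bound follows from Theorem 3.1. For (7), let $m_i^0,v_i^0$ be the mean and variance of $\mathsf N(0,\Sigma_{ii})$ conditioned on $[l_i,u_i]$. The variational description of $\bar H_i$ gives
$$\ln\mathbb P(l_i\le\mathbf c_i^\top\mathbf Z\le u_i)\le-\frac{(m_i^0)^2}{2\Sigma_{ii}}-\frac12\zeta\Big(\frac{v_i^0}{\Sigma_{ii}}\Big)-\Delta_i(m_i^0,v_i^0).\tag{14}$$
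Minimize $D(g\|\phi_\Sigma)$ over normal densities with $m_i\ge m_i^0$ and $v_i\le v_i^0$. This convex program is strictly feasible, so by Lagrange duality its value is
$$\max_{\mathbf h\ge\mathbf 0}\Big\{\mathbf h^\top\mathbf m^0-\tfrac12\mathbf h^\top\Sigma\mathbf h\Big\}+\tfrac12\max_{\boldsymbol\lambda\ge\mathbf 0}\Big\{\ln\det\big(I_d+\operatorname{diag}(\boldsymbol\lambda)\Sigma\big)-\boldsymbol\lambda^\top\mathbf v^0\Big\}.$$
The inverse of an M-matrix has nonnegative entries, so the first term is at most $\sum_i(m_i^0)^2/(2\Sigma_{ii})$. By Hadamard's inequality, the second is at most $\frac12\sum_i\zeta(v_i^0/\Sigma_{ii})$.

The function $\Delta_i$ is nondecreasing in $v$. In case (A) it is nonincreasing in $m$, since a density on $[l_i,\infty)$ can be shifted to the right. In case (B) the minimizer has $\mathbf m=\mathbf m^0=\mathbf 0$. Hence $\bar G$ at the minimizer is at least the sum of the right sides of (14), and (11) gives (7). $\square$

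## APPENDIX C: PROOF OF THEOREM 3.4

Put $\varepsilon=\gamma^{-2}$, $x_i=\gamma\theta_i(y_i-l_i)$, and $B_{ij}=\varepsilon Q_{ij}/(\theta_i\theta_j)$. In these coordinates the region is $\mathbf x\ge\mathbf 0$, and the normal density is
$$p(\mathbf x)\propto\exp\Big\{-\sum_ix_i-\tfrac12\mathbf x^\top B\mathbf x\Big\}.$$
Let $q$ be the product of the densities
$$q_i(x)\propto\exp\{-(1+b_i)x-B_{ii}x^2/2\},\quad x\ge0,\qquad b_i=\sum_{j\ne i}B_{ij}.$$
The mean $m_i$, variance $v_i$ and third central moment of $q_i$ equal $1$, $1$ and $2$, up to $O(\varepsilon)$.

Write $G_\Omega$ for the objective with these marginals and correlation matrix $\Omega$. Then $G_I=\mathbb E_q\ln(p/q)$ and $\ln\ell_\infty=G_I+\ln\mathbb E_qe^{W}$, where, with $\xi_i=x_i-m_i$,
$$W=\sum_i\beta_i\xi_i-\sum_{i<j}B_{ij}\xi_i\xi_j,\qquad\beta_i=\sum_{j\ne i}B_{ij}(1-m_j)=O(\varepsilon^2).$$

For $0\le t\le1$, the matrix $tB+(1-t)\operatorname{diag}(B)$ is positive definite. So for small $\varepsilon$, the density proportional to $qe^{tW}$ is at most $2\exp\{-\sum_ix_i/2\}$ on the orthant. The fourth derivative of $t\mapsto\ln\mathbb E_qe^{tW}$ is the fourth cumulant of $W$ under that density, and is therefore $O(\varepsilon^4)$ uniformly on $[0,1]$. Taylor's formula and independence give
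$$\ln\ell_\infty-G_I=\frac12\sum_{i<j}B_{ij}^2v_iv_j-\sum_{i<j<k}B_{ij}B_{jk}B_{ik}-\frac23\sum_{i<j}B_{ij}^3+O(\varepsilon^4).$$

Now choose $\Omega_{ij}=-B_{ij}\sqrt{v_iv_j}$ for $i\ne j$. This is a positive definite correlation matrix for small $\varepsilon$. Expanding $\ln\det\Omega$ in (5),
$$G_\Omega-G_I=\frac12\sum_{i<j}B_{ij}^2v_iv_j-\sum_{i<j<k}B_{ij}B_{jk}B_{ik}+O(\varepsilon^4).$$
Since $\ln\tilde\ell_\infty\ge G_\Omega$, subtracting the two expansions proves (9).

The sign condition is sufficient by Theorem 3.2. Conversely, suppose that $Q_{jk}>0$ for some $j\ne k$. Set $\theta_j=\theta_k=1$, and take the other $\theta_i$ so large that the sum in (9) is positive. Then $\tilde\ell_\infty>\ell_\infty$ for large $\gamma$.

Finally, fix such a $\gamma$ and let $\nu\to\infty$, so that $S\to1$ in probability. Lower semicontinuity and Fatou's lemma give
$$\liminf_{\nu\to\infty}\tilde\ell_\nu\ge\tilde\ell_\infty>\ell_\infty=\lim_{\nu\to\infty}\ell_\nu.\qquad\square$$
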